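# Gradient boosting in the presence of noise: optimality among all greedy algorithms and the exact breakdown point

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how robust boosting can be and which loss function it should use. We consider all greedy procedures, which select base classifiers one at a time by any criterion and combine them in any way. The number of rounds is small compared with the number of base classifiers. For every closed convex noise model and every continuous measure of performance, we identify the minimax risk of these procedures, up to an arbitrarily small enlargement of the model. Gradient boosting with one fixed loss attains this risk to any accuracy, and every stationary point of that loss suffices.

We then solve the problem explicitly for data with margin $\theta$, label flips of probability at most $\beta$, and an unknown fraction $\varepsilon$ of arbitrary outliers. The minimax error is exactly $\beta+\varepsilon/\{2\theta(1-\varepsilon)\}$ until it reaches $1/2$. It is attained by an explicit non-convex loss of logarithmic growth. A convex loss is also optimal when there are only outliers, but with label flips every convex loss can have error close to $1/2$. Finally, we give the exact gain from optimizing $k$ splits jointly.

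## 1 Introduction

Large training sets usually contain both wrong labels and observations that do not belong to the population of interest. Boosting is exposed to both, because it concentrates on the observations that it fits worst. Since boosting can be read as gradient descent on a loss (Mason et al., 1999; Friedman, 2001), the usual remedy is to change the loss. Other remedies change the algorithm. They let the loss vary with time (Freund, 2009), replace the additive model by a branching program (Kalai and Servedio, 2005), or minimize a worst-case error probability (Mazuelas and Alvarez, 2025).

The limits of convex losses are fairly well understood. Long and Servedio (2010) showed that random label flips defeat convex potential boosters. With a fraction $\varepsilon$ of outliers and margin $\theta$, smooth boosting has error of order $\varepsilon/\theta$ (Servedio, 2003), and for halfspaces no convex loss improves this order (Long and Servedio, 2011; Ben-David et al., 2012). Much less is known beyond convexity. The lower bounds of Kalai and Servedio (2005) and Diakonikolas et al. (2021) cover general boosters, but they concern two particular kinds of label noise, assume one-way functions, and use a weak learner designed to be unhelpful. When the target is a single base classifier, the optimal error under outliers is $\varepsilon/\{2(1-\varepsilon)\}$ (Cesa-Bianchi et al., 1999; Blanc, 2026).

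Our starting point is the work of Li and Bradic (2015). They considered separable data corrupted by flipped labels and by outliers. They proposed to keep the additive model and a fixed loss, but to let the weight of a badly misclassified point redescend to zero. In support, they gave a breakdown condition for one iteration and bounded the influence function of a penalized kernel estimator. These results do not bound the error of the final classifier on the clean data, and they leave a basic question open. How much noise can any boosting algorithm tolerate, and is a well-chosen loss enough to reach that limit?

We answer both parts. Theorem 1 shows that a well-chosen loss is enough in every closed convex noise model. It computes the minimax risk of all greedy procedures, including those that grow trees of any depth by any splitting rule, and shows that gradient boosting attains it. The lower bound is unconditional and allows an exact weak learner and an unlimited sample. The upper bound needs only a stationary point, so non-convexity causes no computational difficulty.

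Theorem 2 solves the model with flips and outliers. For procedures that optimize $k$ splits jointly, the minimax error is
$$
\min\Big\{\frac12,\ \beta+\frac{\varepsilon}{2\kappa_k(\theta)(1-\varepsilon)}\Big\},\tag{1}
$$
where $\kappa_1(\theta)=\theta$ and $\kappa_k(\theta)$ is the value of an extremal problem for polynomials of degree $k$. This is a counterpart for boosting of the minimax theorem of Huber (1964), with a least favorable contamination and an explicit optimal loss. Theorem 3 shows that it is the flips, and not the outliers, that make non-convexity necessary.

Several of our tools have precedents. Vanishing correlations serve as certificates of accuracy in Gopalan et al. (2023) and Blanc (2026), and Blanc also combines a randomized link with Frank–Wolfe steps. Moment matching is a standard source of lower bounds (Dachman-Soled et al., 2015). The idea that one relaxation can be optimal for a whole family of problems is familiar from Raghavendra (2008). Weights inversely proportional to the margin were used for halfspaces with bounded label noise, without outliers, by Chandrasekaran et al. (2024) and Diakonikolas and Zarifis (2025). The tails of our weight function have the same form.

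Section 2 defines greedy procedures and the boosting algorithm. Section 3 constructs the losses. Section 4 states the main results, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2 Greedy boosting

Let $\mathcal H$ be a class of base classifiers $h:\mathcal X\to\{-1,1\}$, closed under negation and of VC dimension $d\ge1$. We take it countable to avoid questions of measurability. The main example is the class of stumps $\mathcal H_N=\{\pm x_1,\dots,\pm x_N\}$ on $\{-1,1\}^N$, for which $d\le\log_2(2N)$.

Let $\mathcal T_k$ be the set of trees with at most $k$ splits from $\mathcal H$ and with leaves labeled $\pm1$. Put $\mathcal F_k=\mathrm{conv}(\mathcal T_k)$. We write $P_n$ for the average over the sample $(X_i,Y_i)_{i\le n}$, and set
$$
\rho_n=\sqrt{10kd\log(n+1)/n},\qquad e_j(u)=2\Big(\frac{1+u}{2}\Big)^j-1 .
$$
The polynomials $e_0=1,\ e_1(u)=u,\dots,e_k$ form a basis of the polynomials of degree at most $k$. Moreover,
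$$
f\in\mathrm{conv}(\mathcal H)\quad\Longrightarrow\quad e_j(f)\in\mathcal F_k\quad(0\le j\le k).\tag{2}
$$
Indeed, $e_j(f)$ is the mean of the tree $2\cdot\mathbf 1\{h_1=\dots=h_j=1\}-1$ when $h_1,\dots,h_j$ are drawn independently according to the coefficients of $f$.

We also call the base classifiers *features*, and we call $(h(X_1),\dots,h(X_n))$ the *column* of $h$.

**Definition 1.** A *$k$-greedy procedure* with $T$ rounds starts from the labels and a random seed. In each round it chooses a score, which is an arbitrary real function of the names and columns of $k$ features. The choice may depend on everything seen so far. The procedure then receives the names and columns of the $k$-tuple with the highest score, with ties broken in a fixed order. After $T$ rounds it outputs a possibly randomized predictor that depends on $x$ only through the features received.

With stumps as weak learners, AdaBoost, BrownBoost, RobustBoost, branching program boosters and the Arch Boost of Li and Bradic are all $1$-greedy. So are random forests and tree boosting with top-down trees of any depth on binary features, where each split counts as one round. Thus $k$ is the number of splits optimized jointly, and not the size of the final trees.

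For a loss $\ell(v,y)$, let $\psi(v,y)=-\partial_v\ell(v,y)$. We use gradient boosting with the shrinkage step of Mason et al. (1999), which keeps the ensemble in $B\mathcal F_k$. It is $k$-greedy.

> **Algorithm 1.** Given $\ell$, $k$, $B$ and $T$, set $F_0=0$. For $t=0,\dots,T-1$:
>
> (a) Find $h_t\in\mathcal T_k$ maximizing $P_n[\psi(F_t(X),Y)\,h(X)]$.
>
> (b) Record $G_t=P_n[\psi(F_t(X),Y)\,(Bh_t(X)-F_t(X))]$.
>
> (c) Set $F_{t+1}=F_t+T^{-1/2}(Bh_t-F_t)$.
>
> Output the iterate $\hat F=F_t$ with the smallest $G_t$.

For $F\in B\mathcal F_k$ and a distribution $P$, define
$$
\mathrm{gap}_P(F)=\sup_{g\in B\mathcal F_k}\mathbb E_P\big[\psi(F(X),Y)\,(g(X)-F(X))\big].
$$
We call $F$ *stationary* if its gap is zero. Every local minimizer of the expected loss over $B\mathcal F_k$ is stationary.

## 3 Robust loss functions

We first construct an explicit loss for flips and outliers. We then show that a loss with the same key property exists in general.

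### 3.1 A non-convex loss for flips and outliers

Fix $\theta\in(0,1]$ and $\beta\in[0,1/2)$, and put $b=1-2\beta$. A distribution $P$ on $\mathcal X\times\{-1,1\}$ has *margin $\theta$ and flip rate at most $\beta$* if some $f\in\mathrm{conv}(\mathcal H)$ satisfies
$$
|f(X)|\ge\theta\quad\text{and}\quad P\big(Y\ne\mathrm{sign}f(X)\mid X\big)\le\beta\quad\text{a.s.}
$$
The sample comes from $P_\varepsilon=(1-\varepsilon)P+\varepsilon Q$, where $Q$ is arbitrary. The error is measured under $P$.

By (2), trees can apply a polynomial to $f$ and so enlarge its margin. Define
$$
\kappa_k(\theta)=\max\Big\{\min_{\theta\le u\le1}q(u):\ q\text{ an odd polynomial},\ \deg q\le k,\ \max_{[-1,1]}|q|\le1\Big\}.
$$

**Lemma 1.**

(i) *We have $\kappa_1(\theta)=\kappa_2(\theta)=\theta$ and*
$$
\kappa_3(\theta)=\frac{3\sqrt3\,\theta(1+\theta)}{2(1+\theta+\theta^2)^{3/2}},\qquad \frac{\min(1,k\theta)}{12}\le\kappa_k(\theta)\le\frac{\pi k\theta}{2},\qquad\lim_{k\to\infty}\kappa_k(\theta)=1 .
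$$

(ii) *If $\theta\le\theta'\le1$, then $0\le\kappa_k(\theta')-\kappa_k(\theta)\le k^2(\theta'-\theta)$.*

(iii) *There are probability measures $\nu_0$ on $[\theta,1]$ and $\nu_1$ on $[-1,1]$ such that $\int u^j\,d\nu_0+\kappa_k(\theta)\int u^j\,d\nu_1=0$ for all odd $j\le k$.*

Write $\kappa=\kappa_k(\theta)$. Let $q=\sum_jq_je_j$ be an extremal polynomial, and put $B=\sum_j|q_j|$. Then $B\ge\max_{[-1,1]}|q|=1$, with $B=1$ when $k=1$. Define
$$
\sigma(v)=\frac{v}{\max\{|v|,\ b-|v|/\kappa\}},\qquad
w(v)=\frac{1-b\,\sigma(v)}{2\{\kappa+v\sigma(v)\}},\qquad
a(v)=\frac{\{1-\sigma(v)\}(\kappa-v)}{2\{\kappa+v\sigma(v)\}}.\tag{3}
$$
Our loss is $\ell(v,y)=\phi(yv)$ with $\phi(v)=-\int_0^vw(s)\,ds$. An observation with margin $v$ therefore receives weight $w(v)$. Given an ensemble $F$, we predict $-1$ with probability $a(F(x))$ and $+1$ otherwise. We denote the error of this rule under $P$ by $\mathrm{err}_P(F)$.

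Let $v_0=b\kappa/(1+\kappa)$. Whenever $|F(x)|\ge v_0$, the prediction is simply $\mathrm{sign}F(x)$. For $v\ge v_0$ the weights are
$$
w(v)=\frac{\beta}{\kappa+v},\qquad w(-v)=\frac{1-\beta}{\kappa+v}.
$$
They redescend, as Li and Bradic proposed, but at the rate $1/|v|$ instead of exponentially.

**Lemma 2.** *The function $w$ takes values in $[0,1/\kappa]$ and is $5\kappa^{-3}$-Lipschitz. Also $a(v)\ge0$ and $a(v)+a(-v)=1$. For every real $v$:*

(i) *$w(v)(z-v)\ge-1/(2\kappa)$ whenever $z\ge-1$;*

(ii) *$\{(1-\eta)w(v)-\eta w(-v)\}(z-v)\ge\eta+(1-2\eta)a(v)-\beta$ whenever $z\ge\kappa$ and $0\le\eta\le\beta$.*

Here $z$ stands for the margin of $q(f)$. Part (ii) says that a clean point pulls $F$ toward $q(f)$ by at least its error in excess of $\beta$. Part (i) says that an outlier pulls back by at most $1/(2\kappa)$.

### 3.2 Loss functions for general noise models

The labels may now lie in any compact metric space $\mathcal Y$. The noise at an observation is described by an unobserved variable $Z$ in a compact metric space $\mathcal Z$. We fix a weakly continuous family $(K_z)_{z\in\mathcal Z}$ of distributions on $\mathcal Y$, and put $\Omega=[-1,1]\times\mathcal Z$.

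**Definition 2.** An *instance* consists of a target $f\in\mathrm{conv}(\mathcal H)$ and a distribution $P$ of $(X,Z,Y)$ under which $Y$ has law $K_Z$ given $(X,Z)$. Its *profile* is the law of $(f(X),Z)$. A *noise model* is a nonempty, convex, weakly closed set $\mathcal M$ of distributions on $\Omega$. A *criterion* is a continuous function $r:\mathcal A\times\Omega\to[0,1]$, where the set of predictions $\mathcal A$ is a compact metric space. The *risk* of a randomized predictor $\hat a$ is $\mathbb E\,r(\hat a(X),f(X),Z)$.

The sample consists of independent copies of $(X,Y)$. Convexity of $\mathcal M$ means that a mixture of two admissible populations is admissible. We write $\mathcal M_\tau$ for the set of laws of pairs $(U',Z)$ such that $\mathbb E|U'-U|\le\tau$ for some $(U,Z)$ with law in $\mathcal M$.

For example, let $Z=(o,p)$, where $o\in\{0,1\}$ marks the outliers and $p$ is the probability of the label $1$. This choice expresses the model of Section 3.1, Tsybakov's noise condition, and an additive logistic model with outliers. The criterion may be the misclassification error on clean points, or the error $(1-o)|a-p|$ of an estimated probability. Taking $\mathcal Y$ to be an interval covers regression.

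**Definition 3.** A distribution $\mu$ on $\Omega$ is *$k$-masked* if
$$
\mathbb E[U^j\mid Y]=\mathbb E[U^j],\qquad j=1,\dots,k,
$$
when $(U,Z)\sim\mu$ and $Y$ is then drawn from $K_Z$. Let $\mathcal N_k$ be the set of such $\mu$, and let $r_*(\mu)=\min_a\int r(a,\cdot)\,d\mu$. Define
$$
V_k=\max\Big\{\int r_*\,d\Pi:\ \Pi\text{ a distribution on }\mathcal N_k,\ \ \bar\Pi:=\int\mu\,\Pi(d\mu)\in\mathcal M\Big\}.\tag{4}
$$

In words, an adversary divides the population into groups. Within each group the label says nothing about the first $k$ moments of the target, and the statistician makes the best constant prediction. The set $\mathcal N_k$ is weakly compact and contains all point masses, and $r_*$ is continuous. Hence the maximum exists. It does not involve the base class.

**Lemma 3.** *For every $\delta>0$ there exist*

- *a number $\tau>0$,*
- *a link $\pi$ from $[-1,1]^k$ to distributions on $\mathcal A$, and*
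- *a continuous $\psi:[-1,1]^k\times\mathcal Y\to\mathbb R^k$, Lipschitz in its first argument uniformly in the second,*

*with the following property. For every instance with profile in $\mathcal M_\tau$ and every measurable $F:\mathcal X\to[-1,1]^k$,*
$$
\mathrm{risk}(\pi\circ F)\le V_k+\delta+\sum_{j=1}^k\mathbb E\big[\psi_j(F(X),Y)\,\{e_j(f(X))-F_j(X)\}\big].\tag{5}
$$

For $k=1$, the function $\psi$ defines the loss $\ell(v,y)=-\int_0^v\psi(s,y)\,ds$. The last term of (5) is then the rate at which the expected loss decreases as $F$ moves toward $f$.

## 4 Theoretical considerations

### 4.1 Numerical and statistical convergence

Lemmas 2 and 3 bound the risk by a directional derivative. We therefore need only approximate stationarity and uniform convergence, both of which are standard. For part (i) below, compare Lacoste-Julien (2016).

**Lemma 4.**

(i) *Suppose that $|\psi|\le W$ and that $\psi(\cdot,y)$ is $L$-Lipschitz on $[-B,B]$. Then on every sample, Algorithm 1 gives $\mathrm{gap}_{P_n}(\hat F)\le(WB+2LB^2)/\sqrt T$.*

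(ii) *Let $\Psi(v;x,y)$ be bounded and $L$-Lipschitz in $v\in[-B,B]^l$. For an i.i.d. sample from $P$,*
$$
\mathbb E\sup_{F\in(B\mathcal F_k)^l}(P-P_n)\,\Psi(F(X);X,Y)\le3lLB\rho_n .
$$

### 4.2 Optimality of gradient boosting

The following is our main result.

**Theorem 1.** *Fix a noise model, a criterion, $k\ge1$ and $\delta>0$.*

(i) *For every $\tau>0$ there is $c>0$ such that the following holds for all $n$, $N$ and $1\le T\le cN$. Every $k$-greedy procedure for $\mathcal H_N$ with $T$ rounds has expected risk at least $V_k-\delta$ on some instance with profile in $\mathcal M_\tau$.*

(ii) *Let $k=1$ and $B=1$. There are $\tau>0$, $C<\infty$, a loss $\ell$ with Lipschitz derivative and a link $\pi$ such that, for every base class, every instance with profile in $\mathcal M_\tau$ and every $F\in\mathcal F_1$,*
$$
\mathrm{risk}(\pi\circ F)\le V_1+\delta+\mathrm{gap}_P(F).
$$
*The output of Algorithm 1 satisfies $\mathbb E\,\mathrm{risk}(\pi\circ\hat F)\le V_1+\delta+C(T^{-1/2}+\rho_n)$.*

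(iii) *For general $k$ there are $\tau>0$, $C<\infty$ and a $k$-greedy procedure with $T$ rounds whose expected risk is at most $V_k+\delta+C(T^{-1/6}+\rho_n)$, for every base class and every instance with profile in $\mathcal M_\tau$.*

Thus $V_k$ is the limiting minimax risk when $1\ll T\ll N$ and $\rho_n\to0$, and then $\tau\to0$. In this regime, time-varying losses, branching programs, outlier removal and deep top-down trees cannot improve the worst-case risk of an additive model of stumps fitted with a fixed loss. Designing an optimal booster reduces to the linear program (4), whose dual variables give the loss and the link.

Some restriction on $T$ is necessary. In $N$ rounds a procedure can read every feature, after which Definition 1 allows every estimator.

### 4.3 Minimax error and breakdown point

For flips and outliers the answer is explicit. The model needs no enlargement, and one loss works for all accuracies and all $\varepsilon$.

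**Theorem 2.** *Fix $k$, $\theta$ and $\beta$, and let $\kappa$, $B$ and the loss be as in Section 3.1.*

(i) *Let $P$ have margin $\theta$ and flip rate at most $\beta$. For all $Q$, all $\varepsilon<1$ and all $F\in B\mathcal F_k$,*
$$
\mathrm{err}_P(F)\le\beta+\frac{\varepsilon}{2\kappa(1-\varepsilon)}+\frac{\mathrm{gap}_{P_\varepsilon}(F)}{1-\varepsilon}.
$$
*Suppose the sample consists of $n_0\ge1$ independent draws from $P$ and $n_1$ arbitrary points, which may depend on those draws. Then Algorithm 1 gives*
$$
\mathbb E\,\mathrm{err}_P(\hat F)\le\beta+\frac{n_1}{2\kappa n_0}+\frac{11B^2}{\kappa^3}\Big(\frac{n_0+n_1}{n_0\sqrt T}+3\rho_{n_0}\Big).
$$

(ii) *For all $\varepsilon\in[0,1)$ and $\delta>0$ there is $c>0$ such that the following holds for all $n$, $N$ and $1\le T\le cN$. For every $k$-greedy procedure for $\mathcal H_N$ with $T$ rounds, there are $P$ and $Q$ as in (i) such that, after training on $P_\varepsilon$, its expected error under $P$ is at least (1) minus $\delta$.*

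A fair coin has error $1/2$, so the two parts identify (1) as the minimax error. Define the breakdown point as the smallest contamination at which no error below $1/2$ can be guaranteed. The breakdown point of $k$-greedy procedures is then
$$
\varepsilon_k^*=\frac{(1-2\beta)\,\kappa_k(\theta)}{1+(1-2\beta)\,\kappa_k(\theta)},
$$
and Algorithm 1 attains it without knowing $\varepsilon$. The slope of (1) at $\varepsilon=0$ is $1/(2\kappa)$, which plays the role of the gross-error sensitivity. For $\theta=1$ and $\beta=0$ we recover the value of Cesa-Bianchi et al. (1999) and Blanc (2026).

**Table 1.** The breakdown point $\varepsilon_k^*$. The margin $1/21$ is that of the Long–Servedio example used by Li and Bradic.

| $\theta$ | $\beta$ | $k=1,2$ | $k=3,4$ | $k\to\infty$ |
|---|---|---|---|---|
| 1/21 | 0 | 4.5% | 10.8% | 50% |
| 1/21 | 0.1 | 3.7% | 8.8% | 44.4% |
| 1/3 | 0 | 25.0% | 39.9% | 50% |
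| 1/3 | 0.1 | 21.1% | 34.7% | 44.4% |

In particular, no loss, bounded or not, lifts the breakdown point of a $1$-greedy booster above $\theta/(1+\theta)$ in this regime. By Lemma 1, a breakdown point that stays bounded away from zero as $\theta\to0$ requires $k$ of order $1/\theta$.

### 4.4 The role of non-convexity

The loss of Section 3.1 is not convex. The next result shows when this is needed.

**Theorem 3.**

(i) *If $\beta=0$, then Theorem 2(i) also holds for the convex loss with weights $\tilde w(v)=\sup_{s\ge0}w(v+s)$.*

(ii) *Let $\beta>0$, $R>0$ and $\theta=1/m$ with $m\ge3$ odd. Let $\varphi$ be a continuously differentiable margin loss whose weight $\omega=-\varphi'$ is positive on $(-\infty,0]$. Let $\lambda$ minimize $(1-\beta/2)\varphi(v)+(\beta/2)\varphi(-v)$ over $[0,R]$. For the class $\mathcal H_{m+2}$ there are a distribution with margin $\theta$ and flip rate at most $\beta$, and a stationary point $F$ of its $\varphi$-risk on $R\mathcal F_1$, such that every classifier depending only on $F(X)$ has error at least*
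$$
\frac12-\frac{3\theta}{\beta}\cdot\frac{\omega(0)}{\omega(-\lambda)}.
$$
*If $\varphi$ is convex, then $\omega(0)/\omega(-\lambda)\le1$ and $F$ is a global minimizer.*

Part (ii) is related to the lower bounds of Diakonikolas, Gouleakis and Tzamos (2019) for convex surrogates. When $\theta\ll\beta$, every convex loss of this kind can give error near $1/2$, even if it is tuned to $\theta$ and $\beta$ and followed by any link. On the same data, every stationary point of our loss has error at most $\beta$.

Non-convexity alone does not give this guarantee. For the $\gamma$-robust loss $2^\gamma(1+e^v)^{-\gamma}$ of Li and Bradic, with $\gamma>1$, we have $\omega(-v)/\omega(v)=e^{(\gamma-1)v}$. The first-order condition at $\lambda$ then gives $\omega(0)/\omega(-\lambda)\le e^\lambda\le(2/\beta)^{1/(\gamma-1)}$. For fixed $\gamma$ and $\beta$, this loss therefore has stationary points whose error approaches $1/2$ or more as $\theta\to0$.

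## 5 Discussion

Our results support the program of making boosting robust through its loss, since no other change to a $1$-greedy algorithm does better in the worst case. They also suggest a different kind of loss. The optimal loss (3) is unbounded. For $\beta>0$ its ratio $w(-v)/w(v)$ stops at $(1-\beta)/\beta$, so the conditional risk need not have the unique finite critical point that Li and Bradic require.

The results have limits. The lower bounds concern procedures that use a small fraction of the base classifiers, and they do not apply to dense methods such as kernel machines. In Theorem 1 the loss depends on the accuracy $\delta$, and the constants come from compactness. The explicit loss adapts to $\varepsilon$ but uses $\theta$ and $\beta$. For $k\ge2$, the procedure in Theorem 1(iii) fits $k$ ensembles together. One ensemble suffices in Theorem 2, but we do not know whether it suffices in general.

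## Appendix A: Proofs

We use the following form of the minimax theorem (Fan, 1953). Let $\mathcal U$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal V$ be a convex set. If $\Phi:\mathcal U\times\mathcal V\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_{\mathcal U}\inf_{\mathcal V}\Phi=\inf_{\mathcal V}\max_{\mathcal U}\Phi$.

### A.1 Proof of Lemma 1

(i) The case $k\le2$ is immediate. For $k=3$, put $s=1+\theta+\theta^2$. The cubic $u(s-u^2)$ equals $\theta(1+\theta)$ at both $\theta$ and $1$. Its maximum on $[0,1]$ is $2s^{3/2}/(3\sqrt3)$, attained at $u_0=\sqrt{s/3}\in[\theta,1]$. Normalizing it gives a polynomial $q$ with the stated value. If $\tilde q$ did better, then $(\tilde q-q)/u$ would be positive at $\theta$ and $1$ and nonpositive at $u_0$. This is impossible for an affine function of $u^2$.

Bernstein's inequality for the trigonometric polynomial $q(\sin t)$ gives $q(\theta)\le k\arcsin\theta\le\pi k\theta/2$.

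For the lower bound, let $k$ be odd and put $p(x)=\{1-\cos((k+1)\arcsin x)\}/x^2$. This is an even polynomial of degree $k-1$. On $(0,1]$ it satisfies $0\le p(x)\le2\min\{(k+1)^2,x^{-2}\}$, so $\int_0^1p\le4(k+1)$. Also $p(x)\ge(k+1)^2/3$ for $0\le x\le1/(k+1)$. Hence $q(u)=\int_0^up\big/\int_0^1p$ is admissible and increasing, and $q(\theta)\ge\min\{1,(k+1)\theta\}/12$. For even $k$, use $k-1$.

The limit follows by approximating $\max\{-1,\min(1,u/\theta)\}$ uniformly by odd polynomials and rescaling.

(ii) Monotonicity is clear. The upper bound follows from Markov's inequality $|q'|\le k^2$ on $[-1,1]$.

(iii) By the minimax theorem there is a probability measure $\nu_0$ on $[\theta,1]$ with $\max_q\int q\,d\nu_0=\kappa$, where $q$ ranges over the admissible polynomials. So $q\mapsto\int q\,d\nu_0$ has norm $\kappa$ on the odd polynomials of degree at most $k$, viewed as a subspace of $C[-1,1]$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\xi^+-\xi^-$ of total variation $\kappa$. Take $\nu_1=(\check\xi^++\xi^-)/\kappa$, where $\check\xi^+$ is the reflection of $\xi^+$ about zero. ∎

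### A.2 Proof of Lemma 2

Write $\sigma=\sigma(v)$ and $D=\max\{|v|,b-|v|/\kappa\}$, so that $v=\sigma D$. The function $\sigma$ is odd and continuous, with $|\sigma|\le1$ and $v\sigma\ge0$. It equals $\mathrm{sign}\,v$ for $|v|\ge v_0$, and $v_0\le\kappa$. This gives $0\le w\le1/\kappa$ and $a\ge0$. The identity $a(v)+a(-v)=1$ follows from
$$
(1-\sigma)(\kappa-v)+(1+\sigma)(\kappa+v)=2(\kappa+v\sigma).
$$

For $|v|<v_0$ we have $\sigma'=b/D^2$ and $D\ge v_0\ge b\kappa/2$. Hence $|b\sigma'|\le4/\kappa^2$ and $|(v\sigma)'|\le1+2/\kappa\le3/\kappa$ for all $v\ne\pm v_0$. The quotient rule gives $|w'|\le2\kappa^{-3}+3\kappa^{-3}$.

(i) Since $\kappa\le1$, we have $|D-b|\le|v|/\kappa$. Thus $v-b\sigma=\sigma(D-b)\le v\sigma/\kappa$, and
$$
(1-b\sigma)(1+v)=1+(v-b\sigma)-bv\sigma\le\frac{\kappa+v\sigma}{\kappa}.
$$
So $w(v)(1+v)\le1/(2\kappa)$. This gives (i), because $w\ge0$.

(ii) Put $\bar w=(1-\eta)w(v)-\eta w(-v)$. Then
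$$
\bar w=\frac{b(1-\sigma)+2(\beta-\eta)}{2(\kappa+v\sigma)}\ge0,
$$
and therefore
$$
\bar w\,(z-v)\ge\bar w\,(\kappa-v)=b\,a(v)+(\beta-\eta)\frac{\kappa-v}{\kappa+v\sigma}.
$$
On the other hand,
$$
\eta+(1-2\eta)a(v)-\beta=b\,a(v)+(\beta-\eta)\{2a(v)-1\}.
$$
It remains to note that $2a(v)-1=(-\kappa\sigma-v)/(\kappa+v\sigma)\le(\kappa-v)/(\kappa+v\sigma)$. ∎

### A.3 Proof of Lemma 3

We apply duality twice: first to replace the noise model by a penalty, and then to remove the masking constraints.

*Step 1: the penalty.* Let $\mathcal G$ be the convex cone of Lipschitz functions $\Gamma$ on $\Omega$ such that $\int\Gamma\,d\mu\le0$ for all $\mu\in\mathcal M$. Suppose $\mu'\notin\mathcal M$. Then some continuous function strictly separates $\mu'$ from $\mathcal M$. Approximating it by a Lipschitz function and subtracting a constant gives $\Gamma\in\mathcal G$ with $\int\Gamma\,d\mu'>0$. Hence $\sup_{\mathcal G}\int\Gamma\,d\mu'$ equals $0$ if $\mu'\in\mathcal M$ and $\infty$ otherwise. It follows that
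$$
V_k=\max_\Pi\ \inf_{\Gamma\in\mathcal G}\ \int\Big\{r_*(\mu)-\int\Gamma\,d\mu\Big\}\,\Pi(d\mu),
$$
where $\Pi$ now ranges over all distributions on the compact set $\mathcal N_k$. By the minimax theorem, some $\Gamma\in\mathcal G$ satisfies
$$
\max_{\mu\in\mathcal N_k}\Big\{r_*(\mu)-\int\Gamma\,d\mu\Big\}<V_k+\frac\delta2.\tag{6}
$$
Since $\Gamma$ is Lipschitz, we can choose $\tau>0$ so that $\int\Gamma\,d\mu\le\delta/2$ for all $\mu\in\mathcal M_\tau$.

*Step 2: a fixed value of the ensemble.* Fix $v\in[-1,1]^k$. For a distribution $\pi$ on $\mathcal A$ and functions $\psi=(\psi_1,\dots,\psi_k)\in C(\mathcal Y)^k$, put
$$
\Phi_v(\pi,\psi;u,z)=\int r(a,u,z)\,\pi(da)-\Gamma(u,z)-\sum_{j=1}^k\{e_j(u)-v_j\}\int\psi_j\,dK_z .
$$
This is continuous in $(u,z)$ and affine in $(\pi,\psi)$.

Let $\mu$ be any distribution on $\Omega$. The infimum of $\int\Phi_v\,d\mu$ over $(\pi,\psi)$ is $-\infty$ unless $\mathbb E[e_j(U)\mid Y]=v_j$ for all $j\le k$. In that case $\mu\in\mathcal N_k$, and the infimum is $r_*(\mu)-\int\Gamma\,d\mu$. By (6) and the minimax theorem, some $(\pi^v,\psi^v)$ satisfies
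$$
\max_{(u,z)\in\Omega}\Phi_v(\pi^v,\psi^v;u,z)<V_k+\frac\delta2 .
$$

*Step 3: patching.* Because $\psi^v$ is bounded, the last inequality also holds for $\Phi_{v'}(\pi^v,\psi^v;\cdot)$ with $v'$ in a neighborhood of $v$. Cover $[-1,1]^k$ by finitely many such neighborhoods, with centers $v^{(i)}$. Take a subordinate Lipschitz partition of unity $(\chi_i)$, and set
$$
\pi(v)=\sum_i\chi_i(v)\,\pi^{v^{(i)}},\qquad\psi(v,y)=\sum_i\chi_i(v)\,\psi^{v^{(i)}}(y).
$$
Since $\Phi_v$ is affine in $(\pi,\psi)$, we get $\Phi_v(\pi(v),\psi(v,\cdot);u,z)\le V_k+\delta/2$ for all $v$, $u$ and $z$.

Now substitute $(v,u,z)=(F(X),f(X),Z)$ and take expectations. The label has law $K_Z$ given $(X,Z)$, and $\mathbb E\,\Gamma(f(X),Z)\le\delta/2$. This gives (5). ∎

### A.4 Proof of Lemma 4

(i) Let $\hat R(F)=P_n\ell(F(X),Y)$ and $\alpha=T^{-1/2}$. We have $G_t=\mathrm{gap}_{P_n}(F_t)$ and $|Bh_t-F_t|\le2B$. Hence
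$$
\hat R(F_{t+1})\le\hat R(F_t)-\alpha G_t+2LB^2\alpha^2 .
$$
Sum over $t$ and use $\hat R(0)-\hat R(F_T)\le WB$.

(ii) A tree in $\mathcal T_k$ has at most $4^k$ possible shapes and $2^{k+1}$ labelings of its leaves. By Sauer's lemma, $\mathcal T_k$ has at most $2^{3k+1}(n+1)^{kd}\le(n+1)^{5kd}$ distinct columns. By Massart's finite class lemma, the Rademacher average of $\mathcal T_k$ is at most $\rho_n$. The same bound holds for its convex hull.

The contraction inequality of Maurer (2016) states that, for $L$-Lipschitz functions $\Psi_i$ and independent random signs $s_i,s_{ij}$,
$$
\mathbb E\sup_F\sum_is_i\Psi_i(F(X_i))\le\sqrt2\,L\ \mathbb E\sup_F\sum_{i,j}s_{ij}F_j(X_i).
$$
Together with symmetrization, this gives the bound $2\sqrt2\,lLB\rho_n$. ∎

### A.5 A lemma for the lower bounds

Both lower bounds hide the target among blocks of irrelevant features. Any $k$ of its features look exactly like $k$ features from an irrelevant block.

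**Lemma 5.** *Let $(C,U,Z,Y)$ take values in Polish spaces, with $U\in[-1,1]$ and*
$$
\mathbb E[U^j\mid C,Y]=\mathbb E[U^j\mid C],\qquad j=1,\dots,k.\tag{7}
$$
*Let $m\ge k$, and suppose that $\Lambda:=2km^{k+1}T/N<1$. Fix $n$ and a $k$-greedy procedure for $\mathcal H_N$ with $T\ge1$ rounds. Then one can adjoin $X\in\{-1,1\}^N$, independent of $(Z,Y)$ given $(C,U)$, and choose $f\in\mathrm{conv}(\mathcal H_N)$, so that:*

(a) *Given $(C,U,Z,Y)$, the value $f(X)$ is an average of $m$ independent signs with mean $U$.*

(b) *Let the procedure be trained on $n$ independent copies of $(X,Y)$. With probability at least $1-\Lambda$, its prediction at $X$ equals a variable $a'$ that is independent of $(U,f(X),Z,Y)$ given $C$.*

*Proof.* Divide the coordinates into $M=\lfloor N/m\rfloor\ge2$ blocks of size $m$, and set any remaining coordinates to $1$. Blocks are generated in one of two ways:

- A *true* block consists of $m$ conditionally independent signs with mean $U$.
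- A *decoy* block is generated in the same way from its own fresh draw from the conditional law of $U$ given $C$.

Under $P_J$, block $J$ is true and all others are decoys. Under $P_0$, all blocks are decoys.

The procedure receives features from at most $kT$ blocks. Hence some block $J$ satisfies
$$
P_0(\text{a feature of block }J\text{ is received})\le kT/M.\tag{8}
$$
We use $P_J$ for this $J$, and let $f$ be the average of the coordinates in block $J$. Then (a) holds.

Consider the *restricted run*, in which every round returns the best tuple that avoids block $J$. For a set $S$ of $k$ coordinates in block $J$, let $E_S$ be the following event: in some round of the restricted run, a tuple that meets block $J$, and meets it only within $S$, ranks above the returned tuple. Outside $\bigcup_SE_S$, the actual and restricted runs coincide. On $\bigcup_SE_S$, they coincide until the first such round, and in that round the actual run receives a feature of block $J$. So (8) gives $P_0(E_S)\le kT/M$.

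The event $E_S$ depends only on the seed, the labels, the columns outside block $J$ and the columns in $S$. We claim that these have the same joint law under $P_J$ and $P_0$. It suffices to consider one observation. Given $(C,Y)$, the blocks are independent under both laws, and the blocks other than $J$ have the same distribution. The conditional law of the signs in $S$ is determined by the means of their products. A product of $j\le k$ of them has mean $\mathbb E[U^j\mid C,Y]$ under $P_J$ and mean $\mathbb E[U^j\mid C]$ under $P_0$. These agree by (7), which proves the claim. Therefore
$$
P_J\Big(\bigcup_SE_S\Big)\le\binom mk\frac{kT}{M}\le\Lambda .
$$

Let $a'$ be the prediction of the restricted run. It depends only on the training sample, the internal randomness and the coordinates of the test point outside block $J$. Given $C$, these are independent of $(U,f(X),Z,Y)$. ∎

### A.6 Proof of Theorem 1

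(i) Let $\Pi$ attain (4). Draw $C\sim\Pi$, then $(U,Z)$ from the distribution $C$, and then $Y\sim K_Z$. Condition (7) holds because $C\in\mathcal N_k$. Lemma 5 produces an instance, since $Y$ still has law $K_Z$ given $(X,Z)$.

The law of $(U,Z)$ is $\bar\Pi\in\mathcal M$, and $\mathbb E|f(X)-U|\le m^{-1/2}$. Choose $m\ge k$ so large that $m^{-1/2}\le\tau$ and
$$
\mathbb E\max_{a,z}|r(a,f(X),z)-r(a,U,z)|\le\delta/2 .
$$
This is possible by uniform continuity of $r$, and the choice does not depend on the procedure. The expected risk is then at least
$$
\mathbb E\,r(a',U,Z)-\frac\delta2-\Lambda\ \ge\ \mathbb E\,r_*(C)-\frac\delta2-\Lambda\ =\ V_k-\frac\delta2-\Lambda,
$$
where the inequality uses the conditional independence in Lemma 5(b). We may assume $\delta\le1$, and we take $c=\delta/(4km^{k+1})$.

(ii) Take $\tau$, $\pi$ and $\psi$ from Lemma 3, and let $\ell(v,y)=-\int_0^v\psi(s,y)\,ds$. Since $f\in\mathcal F_1$, the last term of (5) is at most $\mathrm{gap}_P(F)$. For $F=\hat F$, the empirical version of that term is $O(T^{-1/2})$ by Lemma 4(i). Now apply Lemma 4(ii) to $\Psi(v;x,y)=\psi(v,y)(f(x)-v)$, whose Lipschitz constant is bounded independently of the instance.

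(iii) For $k\ge2$ the field $\psi$ need not be a gradient. We use online gradient steps (Zinkevich, 2003) and output a random iterate, as Klivans et al. (2026) do for a related problem.

The case $T<k$ is trivial for large $C$. Otherwise, let $S=\lfloor(T/k)^{1/3}\rfloor$ and $\alpha=S^{-1/2}$, and let $W$ bound all $|\psi_j|$. Set $F^{0}=0$. Given $F^{s}\in\mathcal F_k^{\,k}$, form on the sample the responses
$$
R_j=F_j^{s}(X)+\alpha\,\psi_j(F^{s}(X),Y),\qquad j=1,\dots,k.
$$
Let $F_j^{s+1}$ be the output of $S^2$ rounds of Algorithm 1 with $B=1$ and loss $(R_j-v)^2/2$. The steps $s=0,\dots,S-1$ use at most $T$ rounds in total.

Put $g_j=e_j(f)$, which lies in $\mathcal F_k$ by (2). Lemma 4(i) gives
$$
P_n[(R_j-F_j^{s+1})(g_j-F_j^{s+1})]\le\xi:=(W+4)/S.
$$
Expanding squares in $L^2(P_n)$, we obtain
$$
\begin{aligned}
\|F_j^{s+1}-g_j\|^2&\le\|R_j-g_j\|^2+2\xi\\
&\le\|F_j^{s}-g_j\|^2-2\alpha P_n[\psi_j(F^s,Y)(g_j-F^s_j)]+\alpha^2W^2+2\xi .
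\end{aligned}
$$
Summing over $s$ and $j$ yields
$$
\frac1S\sum_{s<S}\sum_{j}P_n[\psi_j(F^s,Y)(g_j-F_j^s)]\le k\Big(\frac1{2\alpha S}+\frac{\alpha W^2}2+\frac\xi\alpha\Big)=O(T^{-1/6}).
$$
Predict by $\pi(F^s(x))$ with $s$ uniform on $\{0,\dots,S-1\}$. Averaging (5) over $s$ and applying Lemma 4(ii) with $l=k$ completes the proof. ∎

### A.7 Proof of Theorem 2

(i) Let $g=q(f)$ and $Y^*=\mathrm{sign}f(X)$. Then $g\in B\mathcal F_k$ by (2), $|g|\le1$ everywhere, and $Y^*g(X)\ge\kappa$ almost surely under $P$. Put
$$
\Psi_F(x,y)=w(yF(x))\,\{yg(x)-yF(x)\}.
$$
Lemma 2(i) gives $\Psi_F\ge-1/(2\kappa)$ at every point.

Under $P$, condition on $X$. Let $v=Y^*F(X)$ and $z=Y^*g(X)$, and let $\eta$ be the flip probability. The conditional mean of $\Psi_F$ is the left side of Lemma 2(ii). The conditional error is $\eta+(1-2\eta)a(v)$. Hence $P\Psi_F\ge\mathrm{err}_P(F)-\beta$, and
$$
\mathrm{gap}_{P_\varepsilon}(F)\ge P_\varepsilon\Psi_F\ge(1-\varepsilon)\{\mathrm{err}_P(F)-\beta\}-\frac\varepsilon{2\kappa}.
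$$
This is the first claim.

For the second, Lemmas 2 and 4(i) show that the average of $\Psi_{\hat F}$ over the whole sample is at most $11B^2\kappa^{-3}T^{-1/2}$. Its average over the $n_0$ clean points is therefore at most
$$
\frac{n_1}{2\kappa n_0}+\frac{n_0+n_1}{n_0}\cdot\frac{11B^2}{\kappa^3\sqrt T}.
$$
As a function of $F(x)\in[-B,B]$, the quantity $\Psi_F(x,y)$ has Lipschitz constant at most $5(1+B)\kappa^{-3}+\kappa^{-1}\le11B\kappa^{-3}$. Apply Lemma 4(ii) to the clean points. That bound is uniform in $F$, so it does not matter how the outliers were chosen.

(ii) If $\varepsilon=0$, let all coordinates equal $1$ and flip the label with probability $\beta$. Every predictor then has error at least $\beta$.

Now let $\varepsilon>0$. Fix $s>0$, and put $\theta'=\min(1,\theta+s)$ and $\kappa'=\kappa_k(\theta')$. Take $\nu_0$ and $\nu_1$ from Lemma 1(iii) at $\theta'$. Fix $\varepsilon'\in(0,\varepsilon)$ such that
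$$
t:=\frac{\varepsilon'}{b\kappa'(1-\varepsilon')}\le1 .
$$
In particular, $\varepsilon'\le1/2$. Each observation has one of three types, recorded by $Z$:

1. With probability $(1-\varepsilon')(1-t)$, set $U=Y^*=1$.
2. With probability $(1-\varepsilon')t$, let $Y^*$ be a uniform sign and draw $Y^*U\sim\nu_0$ independently of it.
3. With probability $\varepsilon'$, let $Y$ be a uniform sign and draw $YU\sim\nu_1$ independently of it.

For types 1 and 2, obtain $Y$ by flipping $Y^*$ independently with probability $\beta$. Let $C$ be the indicator of type 1.

We check (7). Given $C=1$, the variable $U$ is constant. Given $C=0$, the label is uniform and independent of $YU$, and types 2 and 3 have odds $1:b\kappa'$. For odd $j\le k$, the moment $\mathbb E[(YU)^j\mid C=0]$ is therefore proportional to
$$
b\int u^j\,d\nu_0+b\kappa'\int u^j\,d\nu_1=0 .
$$
So $\mathbb E[U^j\mid C=0,Y]=Y^j\,\mathbb E[(YU)^j\mid C=0]$ does not depend on $Y$ for any $j\le k$. Thus Lemma 5 applies.

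Let $G$ be the event that the type is 1 or 2 and $Y^*f(X)\ge\theta$. Given that the type is 1 or 2, the event $G$ fails with probability at most $\zeta=e^{-ms^2/2}$. This is Hoeffding's inequality if $\theta'=\theta+s$, and if $\theta'=1$ then $G$ never fails. Choose $m$ so large that $(1-\varepsilon')(1-\zeta)\ge1-\varepsilon$.

Let $P$ be the law of $(X,Y)$ given $G$. The flip is independent of $(X,Y^*)$, so $P$ has margin $\theta$ and flip rate $\beta$. Since $\Pr(G)\ge1-\varepsilon$, the unconditional law of $(X,Y)$ equals $(1-\varepsilon)P+\varepsilon Q$ for some $Q$.

The prediction $a'$ errs with probability at least $\beta$ on type 1 and exactly $1/2$ on type 2. Since $\Pr(G)\le1-\varepsilon'$, the expected error of the procedure under $P$ is at least
$$
(1-t)\beta+\frac t2-\zeta-\frac{\Lambda}{1-\varepsilon'}\ \ge\ \beta+\frac{\varepsilon'}{2\kappa'(1-\varepsilon')}-\zeta-2\Lambda .
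$$
By Lemma 1(ii), $\kappa'\to\kappa$ as $s\to0$. Choose $s$ small, then $\varepsilon'$ close to $\min\{\varepsilon,\,b\kappa'/(1+b\kappa')\}$, then $m$ large, and finally $c$ small. The bound is then within $\delta$ of (1). ∎

### A.8 Proof of Theorem 3

(i) The function $\tilde w$ is nonincreasing, so its loss is convex. It has the same bound and Lipschitz constant as $w$. It remains to check the two inequalities of Lemma 2.

For every $s\ge0$ we have $w(v+s)(1+v)\le w(v+s)(1+v+s)\le1/(2\kappa)$. Hence $\tilde w(v)(1+v)\le1/(2\kappa)$, which gives Lemma 2(i). In Lemma 2(ii) we have $\eta=\beta=0$. For $v\le\kappa$ the inequality follows from $\tilde w\ge w$, and for $v>\kappa$ both sides vanish.

(ii) Put $e=(1-\beta/2)\omega(\lambda)-(\beta/2)\omega(-\lambda)$. Since $\omega(0)>0$, we have $\lambda>0$. The first-order condition gives $e\ge0$ and $(R-\lambda)e=0$. In particular, $\omega(\lambda)\ge\beta\,\omega(-\lambda)/2>0$. Define $p\in(0,1)$ by
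$$
(1-p)\,\theta\,\omega(0)=\tfrac12\,p\,(1-\theta)\,\omega(\lambda).\tag{9}
$$
Since $\theta\le1/3$, this gives $p\le6\theta\,\omega(0)/\{\beta\,\omega(-\lambda)\}$.

Name the coordinates $g_1,g_2,h_1,\dots,h_m$, and let $f=m^{-1}\sum_jh_j$. Draw a uniform sign $Y^*$. Call $(h_j)$ a *narrow vote* if a uniformly random set of $(m+1)/2$ of its entries equal $Y^*$ and the others equal $-Y^*$. There are three types of observation:

1. With probability $1-p$, the vote is narrow, $g_1=-g_2$ is an independent uniform sign, and $Y=Y^*$.
2. With probability $p/2$, the vote is narrow and $g_1=g_2=Y=Y^*$.
3. With probability $p/2$, all coordinates equal $Y^*$, and $Y$ is $Y^*$ flipped with probability $\beta$.

This distribution has margin $\theta$ and flip rate at most $\beta$.

Let $F=\lambda(g_1+g_2)/2$ and $\Delta(h)=\mathbb E[\omega(YF(X))\,Yh(X)]$. By symmetry $\Delta(1)=0$, and direct calculation gives $\Delta(g_1)=\Delta(g_2)=pe$. By (9),
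$$
\Delta(h_j)=(1-p)\theta\,\omega(0)+\tfrac p2\,\theta\,\omega(\lambda)+\tfrac p2\{(1-\beta)\omega(\lambda)-\beta\omega(-\lambda)\}=pe .
$$
The gap of $F$ over $R\mathcal F_1$ is therefore $(R-\lambda)pe=0$, so $F$ is stationary.

On type 1 we have $F=0$ and $Y$ is uniform. Every classifier depending only on $F(X)$ thus has error at least $(1-p)/2$, which gives the stated bound. If $\varphi$ is convex, then $\omega$ is nonincreasing and every stationary point is a global minimizer. ∎
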